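\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Spectral density estimation for linear models under Hannan's condition: necessary and sufficient bandwidths}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
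We study the lag-window estimator of the spectral density of stationary regression errors, computed from the least squares residuals. Caron and Dede proved its consistency under Hannan's condition, with a restriction that forces the bandwidth $c_n$ to be $o(\sqrt n)$. We obtain their conclusion for every $c_n\to\infty$ with $c_n=o(n)$, under a weaker dependence condition and for arbitrary designs of bounded rank. We then determine exactly when the supremum over frequencies can be moved inside the expectation. For the processes satisfying Hannan's condition whose quantile function is at most $Q$, the criterion is that $c_n\int_0^{c_n/n}Q^2$ be bounded. For errors with $q$ moments it is $c_n=O(n^{(q-2)/(2q-2)})$. If Hannan's condition holds in $\LL^q$, $q>2$, it becomes $c_n=O(n/(\log n)^{q/(q-2)})$.
\end{abstract}

\section{Introduction}

Let
\[Y=X\beta+\epsilon\]
be a linear model with $n$ observations, a deterministic design $X$, and strictly stationary errors with spectral density $f$. Hannan \cite{H} showed that the least squares estimator is asymptotically normal when the martingale projections of the errors are summable in $\LL^2$. The limiting covariance depends on $f$, which must therefore be estimated.

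Our starting point is the main theorem of Caron and Dede \cite[Theorem 3.1]{CD}. It concerns the lag-window estimator $f_n^*$ built from the residuals with a bandwidth $c_n\to\infty$. Under Hannan's assumptions on the errors and the design, it states that $\sup_\lambda\E|f_n^*(\lambda)-f(\lambda)|\to0$ provided that
\begin{equation}\label{CDcond}
c_n\,\E\Big(\epsilon_0^2\Big(1\wedge\frac{c_n}{n}\epsilon_0^2\Big)\Big)\longrightarrow0 .
\end{equation}
Unless $\epsilon_0=0$, this requires $c_n=o(\sqrt n)$, and it is more restrictive for heavy tails. The same condition appears in the extension by Caron \cite{C}, which underlies the kernel method of \cite{CDM}.

Larger bandwidths are known to work under other dependence assumptions. Liu and Wu \cite[Theorem 1]{LW} allow every $c_n=o(n)$ for functions of i.i.d.\ variables with summable physical dependence coefficients, an assumption stronger than Hannan's. See also \cite{dJD} for near-epoch dependent variables. The maximal error
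\[\Err_n=\sup_{\lambda}|f_n^*(\lambda)-f(\lambda)|\]
has been studied, for observed series, by Woodroofe and Van Ness \cite{WV} in the linear case and in \cite{LW,XW,WZ} under physical dependence. These papers give rates or limit laws, which we do not seek, and they need more from the process. For instance, Xiao and Wu \cite[Theorem 4]{XW} assume $q>4$ moments, a polynomial decay of the coefficients, and $c_n=O(n^a)$ for a suitable $a<1$. When $2<q\le4$ and the coefficients are merely summable in $\LL^q$, the bound of Wu and Pourahmadi \cite{WP} gives consistency for $c_n=o(n^{1-2/q})$.

We first show that \eqref{CDcond} can be replaced by $c_n=o(n)$. At the same time we weaken Hannan's condition and remove all assumptions on the design except one on its rank. We then strengthen the conclusion to $\E\Err_n\to0$. For designs of fixed rank and $c_n\to\infty$, the results are as follows.
\begin{center}
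\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Class of errors & Conclusion & Bandwidth\\
\hline
Hannan's condition & $\sup_\lambda\E|f_n^*-f|\to0$ & $c_n=o(n)$\\
Hannan's condition, quantiles at most $Q$ & $\E\Err_n\to0$ & $c_n\int_0^{c_n/n}Q^2=O(1)$\\
Hannan's condition, $\epsilon_0\in\LL^q$ & $\E\Err_n\to0$ & $c_n=O(n^{(q-2)/(2q-2)})$\\
Hannan's condition in $\LL^q$, $2<q<\infty$ & $\E\Err_n\to0$ & $c_n=O(n/(\log n)^{q/(q-2)})$\\
\hline
\end{tabular}
\end{center}
Each bandwidth condition is necessary and sufficient for the conclusion to hold throughout the class. The second and third lines contain no logarithm: instead of a union bound over frequencies, we use a martingale with values in a Hilbert space of trigonometric polynomials. The matching counterexamples are made of rare bursts during which a random pattern of signs is repeated periodically.

Section 2 sets out the dependence conditions and Hannan's theorem. Section 3 contains the results, with consequences for data-driven bandwidths and for inference on $\beta$. Examples are given in Section 4 and proofs in Section 5.

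\section{Hannan's condition and Hannan's theorem}

\subsection{Notations and definitions}

We write $|x|$ for the Euclidean norm and $\|Z\|_q$ for the norm of $\LL^q(\Omega)$. The quantile function of a random variable $Z$ is $Q_Z(u)=\inf\{x\ge0:\PP(|Z|>x)\le u\}$, $0<u<1$.

The probabilistic framework is that of \cite{CD}. Let $\mathbb T$ be an invertible, bimeasurable, measure-preserving map of $\Omega$, and let $\F_j=\mathbb T^{-j}\F_0$ be a non-decreasing filtration with $\F_{-\infty}$ trivial. In particular $\mathbb T$ is ergodic on $\F_\infty$. Denote by $\mathcal R$ the space of centered, square integrable, $\F_\infty$-measurable real variables. For $Z\in\mathcal R$ we put $Z_t=Z\circ\mathbb T^t$ and
\[P_jZ=\E(Z|\F_j)-\E(Z|\F_{j-1}),\]
so that $Z=\sum_jP_jZ$ in $\LL^2$. An \emph{error process} is a sequence $\epsilon_t=\epsilon_0\circ\mathbb T^t$ with $\epsilon_0\in\mathcal R$. The covariance matrix of $\epsilon=(\epsilon_1,\dots,\epsilon_n)^t$ is denoted by $\Gamma_n$.

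The design is any deterministic matrix with $n$ rows, and it may change arbitrarily with $n$. Its rank is $p_n$, and $\Pi_n$ is the orthogonal projector onto its column space. The residuals are $\hat\epsilon=Y-\Pi_nY=\epsilon-\Pi_n\epsilon$. The case $p_n=0$ corresponds to observed errors.

\subsection{Dependence conditions}

For $q\ge2$ let $\HH_q(Z)=\sum_{j\in\Z}\|P_jZ\|_q=\sum_{r\in\Z}\|P_0Z_r\|_q$. We consider the conditions
\[(\mathrm H_q)\qquad\HH_q(\epsilon_0)<\infty .\]
Hannan's condition is $(\mathrm H_2)$. To weaken it, we use the transform
\[\Psi_Z(\lambda)=\sum_{r\in\Z}P_0(Z_r)e^{ir\lambda},\]
which appears in the martingale approximation of Peligrad and Wu \cite{PW}. For $Z\in\mathcal R$, the series converges in $\LL^2(d\lambda\otimes\PP)$. Since $\E(Z_0Z_k)=\sum_r\E(P_0Z_r\,P_0Z_{r+k})$, the process $(Z_t)$ has spectral density $f_Z(\lambda)=\|\Psi_Z(\lambda)\|_2^2/2\pi$. Put $\psi(Z)=\operatorname{ess\,sup}_\lambda\|\Psi_Z(\lambda)\|_2$. Then
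\begin{equation}\label{psi}
\psi(Z)\le\HH_2(Z),\qquad \E\Big|\sum_{t=1}^na_tZ_t\Big|^2\le\psi(Z)^2|a|^2\quad(a\in\mathbb C^n).
\end{equation}
Our weakest assumption is:
\begin{equation}\label{C}
\Psi_{\epsilon_0}\text{ has a $2\pi$-periodic version that is continuous from $\R$ to $\LL^2(\Omega)$.}\tag{C}
\end{equation}
It follows from $(\mathrm H_2)$ and is strictly weaker (Section 4.1). Under \eqref{C}, $f$ denotes the continuous version of $f_{\epsilon_0}$.

\subsection{Hannan's Central Limit Theorem}

The following result is used only in Corollary \ref{cor2}. Here $X$ consists of the first $n$ rows of a fixed array $(x_{t,j})$ with $p$ columns, and $D(n)$ is the diagonal matrix of the Euclidean norms $d_j(n)$ of the columns of $X$.

\begin{theo}[{Hannan \cite{H}; see \cite[Theorem 2.1]{CD}}]\label{thH}
Assume $(\mathrm H_2)$. Suppose that $d_j(n)\to\infty$ and $\max_{t\le n}|x_{t,j}|/d_j(n)\to0$ for each $j$, that all the limits
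\[R(k)_{j,l}=\lim_{n\to\infty}\sum_{t=1}^{n-k}\frac{x_{t,j}x_{t+k,l}}{d_j(n)d_l(n)}\]
exist, and that $R(0)$ is positive definite. Then $D(n)(\hat\beta-\beta)$ converges in distribution to a Gaussian law $\mathcal N(0,\Sigma)$, and its covariance matrix converges to $\Sigma$.
\end{theo}

For the regular designs of \cite{CD}, those with $R(k)=R(0)$ for all $k$, one has $\Sigma=2\pi f(0)R(0)^{-1}$.

\section{Estimation of the spectral density}

We fix a real even kernel $K$ such that
\[K(0)=1,\qquad K=0\text{ outside }[-2,2],\qquad K(x)=\int_\R\kappa(u)e^{iux}\,du\ \text{ for some }\kappa\in\LL^1(\R).\]
This covers the Bartlett and Parzen kernels, and the trapezoid $\min\{1,(2-|x|)_+\}$ used in \cite{CD}. The estimator with bandwidth $c$ is
\[f^*_{n,c}(\lambda)=\frac1{2\pi}\sum_{|k|<n}K\Big(\frac kc\Big)\hat\gamma_k^*e^{ik\lambda},\qquad
\hat\gamma^*_k=\frac1n\sum_{t=1}^{n-|k|}\hat\epsilon_t\hat\epsilon_{t+|k|},\]
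and $f_n^*=f^*_{n,c_n}$. The only condition linking the design to the bandwidth is
\begin{equation}\label{B}
c_n\to\infty,\qquad (1+p_n)\,c_n/n\to0.\tag{B}
\end{equation}

\begin{theo}\label{th1}
Under \eqref{C} and \eqref{B},
\begin{equation}\label{out}
\sup_\lambda\E|f_n^*(\lambda)-f(\lambda)|\longrightarrow0 .
\end{equation}
Conversely, let $c_n\to\infty$ and $1\le p_n\le n$. If $p_nc_n/n$ does not tend to $0$, there are designs of rank $p_n$ for which \eqref{out} fails with i.i.d.\ Gaussian errors.
\end{theo}

\begin{Rem}
Compact support of $K$ is not needed for \eqref{out}. Indeed, $f_n^*(\lambda)=\int\kappa(u)I_n^*(\lambda+u/c_n)du$, where the periodogram $I_n^*$ of the residuals satisfies $\E I_n^*\le\sup f$ by \eqref{psi}. Replacing $K$ by $K(x)(1-|x|/R)_+$ replaces $\kappa$ by its Fej\'er mean $\kappa_R$. This changes the left side of \eqref{out} by at most $\sup f\int|\kappa-\kappa_R|$, which tends to $0$ as $R\to\infty$. The theorem applies to the new kernel after rescaling.
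\end{Rem}

The next theorem settles the question of uniform consistency under Hannan's condition, for every bound on the tail of the errors.

\begin{theo}\label{th2}
Assume \eqref{B}, and let $Q:(0,1)\to[0,\infty)$ be non-increasing and square integrable. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{n\to\infty}\ c_n\int_0^{c_n/n}Q(u)^2\,du<\infty$.
\item[(ii)] For every error process satisfying $(\mathrm H_2)$ and $Q_{\epsilon_0}\le Q$,
\begin{equation}\label{in}
\E\sup_\lambda|f_n^*(\lambda)-f(\lambda)|\longrightarrow0 .
\end{equation}
\end{enumerate}
If (i) fails, there is such a process with $\limsup_n\E\Err_n=\infty$.
\end{theo}

Under moment assumptions, the threshold depends on whether the moments are imposed on $\epsilon_0$ alone or on the series of its projections.

\begin{theo}\label{th3}
Assume \eqref{B}.
\begin{enumerate}
\item[(a)] Let $2\le q\le\infty$. Then \eqref{in} holds for every error process satisfying $(\mathrm H_2)$ and $\epsilon_0\in\LL^q$ if and only if
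\[c_n=O\big(n^{(q-2)/(2q-2)}\big),\]
the exponent being $1/2$ when $q=\infty$.
\item[(b)] Let $2<q<\infty$. Then \eqref{in} holds for every error process satisfying $(\mathrm H_q)$ if and only if
\[c_n=O\big(n/(\log n)^{q/(q-2)}\big).\]
\end{enumerate}
In both cases, if the bandwidth condition fails, the class contains a process for which $(\Err_n)$ is not bounded in probability. In case (b) it can be taken to be a martingale difference sequence.
\end{theo}

\begin{Rem}
Let $p_n$ be bounded. For bounded errors, Theorem \ref{th3}(a) shows that the hypotheses of \cite[Theorem 3.1]{CD} already imply \eqref{in}. This is false in general. With four moments, $c_n=n^{2/5}$ satisfies \eqref{CDcond}, whereas the threshold for \eqref{in} is $n^{1/3}$.
\end{Rem}

\begin{Rem}
For each $Q$, condition (i) holds if $c_n\to\infty$ slowly enough. Hence, for bounded $p_n$, every process satisfying Hannan's condition admits bandwidths for which \eqref{in} holds. By Theorem \ref{th3}(a) with $q=2$, no sequence satisfying \eqref{B} works for all these processes.
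\end{Rem}

It is suggested in \cite{CD} that the bandwidth be chosen by looking at the residual autocovariances. The first corollary justifies any such choice within the admissible range. Let $\hat\Gamma_{n,c}=(K((s-t)/c)\hat\gamma^*_{s-t})_{1\le s,t\le n}$.

\begin{Cor}\label{cor1}
Assume \eqref{B}, and suppose that the errors and $(c_n)$ satisfy one of the sufficient conditions for \eqref{in} in Theorems \ref{th2} and \ref{th3}. If $b_n\to\infty$ and $b_n\le c_n$, then
\[\E\sup_{b_n\le c\le c_n}\sup_\lambda|f^*_{n,c}(\lambda)-f(\lambda)|\to0,\qquad
\E\sup_{b_n\le c\le c_n}\|\hat\Gamma_{n,c}-\Gamma_n\|_{\mathrm{op}}\to0 .\]
\end{Cor}

The second corollary removes \eqref{CDcond} from the studentized limit theorems of \cite{CD,C} for deterministic designs.

\begin{Cor}\label{cor2}
Under the assumptions of Theorem \ref{thH}, let $c_n\to\infty$ and $c_n/n\to0$. Then
\[\hat\Sigma_n=D(n)(X^tX)^{-1}X^t\,\hat\Gamma_{n,c_n}X(X^tX)^{-1}D(n)\]
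converges to $\Sigma$ in $\LL^1$. If $\Sigma$ is positive definite, $\hat\Sigma_n^{-1/2}D(n)(\hat\beta-\beta)$ is defined with probability tending to one and converges in distribution to $\mathcal N(0,I_p)$. For a regular design, one may use $2\pi f_n^*(0)R(0)^{-1}$ instead of $\hat\Sigma_n$. If the assumptions of Corollary \ref{cor1} also hold, $c_n$ may be replaced by any random bandwidth in $[b_n,c_n]$.
\end{Cor}

\section{Examples of stationary processes}

All the examples of \cite[Section 4]{CD} satisfy $(\mathrm H_2)$. We illustrate the other two conditions, taking $p_n$ bounded.

\subsection{Linear and Gaussian processes}

Let $\epsilon_t=\sum_{j\in\Z}a_j\eta_{t-j}$, where $\sum a_j^2<\infty$ and the $\eta_j$ are i.i.d., centered, with variance one. For the filtration generated by $(\eta_j)$, we have $\Psi_{\epsilon_0}=\eta_0\,a$, with $a(\lambda)=\sum a_je^{ij\lambda}$. Thus \eqref{C} means that $a$ is continuous, while $(\mathrm H_2)$ means that $\sum|a_j|<\infty$. The choice $a=\sqrt{2\pi f}$ shows that Theorem \ref{th1} covers every Gaussian process with a continuous spectral density. Some of these have non-summable covariances, and so violate Hannan's condition for every filtration.

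\subsection{Physical dependence}

Let $\epsilon_t=H(\dots,\eta_{t-1},\eta_t)$ be centered, with $(\eta_t)$ i.i.d. Let $\delta_q(t)$ be the $\LL^q$ norm of the change in $\epsilon_t$ when $\eta_0$ is replaced by an independent copy. Wu \cite[Theorem 1]{W} proved that $\|P_0\epsilon_t\|_q\le\delta_q(t)$. Hence, if $\sum_t\delta_q(t)<\infty$ for some $q>2$, then \eqref{in} and Corollary \ref{cor1} hold for $c_n=O(n/(\log n)^{q/(q-2)})$. For our kernels, this enlarges the consistency ranges of \cite{WP,XW} quoted in the introduction, and no decay rate is needed.

\subsection{Conditional expectations and intermittent maps}

If $\epsilon_0\in\LL^q$ is $\F_0$-measurable, then $(\mathrm H_q)$ follows from
\begin{equation}\label{gordin}
\sum_{k\ge1}k^{-1/q}\|\E(\epsilon_k|\F_0)\|_q<\infty .
\end{equation}
We recall the standard argument. Interpolation between $2$ and $\infty$ gives $\sum_j\|P_jZ\|_q^q\le2^q\|Z\|_q^q$. With $Z=\E(\epsilon_0|\F_{-k})$, H\"older's inequality yields $\sum_{k\le j<2k}\|P_{-j}\epsilon_0\|_q\le2k^{1-1/q}\|\E(\epsilon_k|\F_0)\|_q$. One then sums over dyadic $k$, using that the last norm is non-increasing in $k$.

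Consider the centered Markov chain associated with the Liverani--Saussol--Vaienti map of parameter $\vartheta\in(0,1/2)$, as in \cite[Section 4.4]{CD}. It is bounded, and by \cite{DGM},
\[\sup_x\|\PP(\epsilon_k\le x|\F_0)-\PP(\epsilon_k\le x)\|_1=O(k^{-(1-\vartheta)/\vartheta}).\]
Integrating in $x$ gives $\|\E(\epsilon_k|\F_0)\|_q^q=O(k^{-(1-\vartheta)/\vartheta})$, so \eqref{gordin} holds for $2<q<1/\vartheta$. Therefore \eqref{in} holds as soon as $c_n\to\infty$ and $c_n=O(n/(\log n)^a)$ for some $a>1/(1-2\vartheta)$. This applies in the whole short-memory range.

\section{Proofs}

Throughout, $C$ denotes constants that do not depend on $n$. Under \eqref{B}, we write $c=c_n$ and $\ell=\lceil2c\rceil$, and we take $n$ so large that $c\ge1$ and $\ell\le3c<n$. For $x,y\in\R^n$, let
\[F_n(x,y;\lambda)=\frac1{2\pi n}\sum_{s,t=1}^nK\Big(\frac{s-t}c\Big)x_sy_te^{i(s-t)\lambda},\qquad F_n(x)=F_n(x,x;\cdot).\]
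Then $f_n^*=F_n(\hat\epsilon)$. Applying \eqref{psi} to an orthonormal basis of the column space of $X$, we get
\begin{equation}\label{proj}
\E|\Pi_n\epsilon|^2\le p_n\,\psi(\epsilon_0)^2 .
\end{equation}

\subsection{Theorems \ref{th1}, \ref{th2} and \ref{th3}: sufficiency}

Split $\{1,\dots,n\}$ into $\nu=\lceil n/\ell\rceil$ consecutive blocks $B_b$ of length $\ell$, the last one possibly shorter. Set
\[S_b(x,\lambda)=\sum_{t\in B_b}x_te^{it\lambda},\qquad U_n(x,\lambda)=\Big(\frac1n\sum_{b=1}^\nu|S_b(x,\lambda)|^2\Big)^{1/2}.\]
For each $\lambda$, $U_n(\cdot,\lambda)$ is a seminorm, and $U_n(x,\lambda)^2\le\ell|x|^2/n$. To treat \eqref{out} and \eqref{in} together, define for a random function $G$
\[[G]_{r,\mathrm{out}}=\sup_\lambda\|G(\lambda)\|_r,\qquad[G]_{r,\mathrm{in}}=\big\|\sup_\lambda|G(\lambda)|\big\|_r .\]
For $Z\in\mathcal R$ and $\bullet\in\{\mathrm{out},\mathrm{in}\}$, let $\bZ=(Z_1,\dots,Z_n)$ and
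\[\tau_\bullet(Z)=\limsup_{n\to\infty}\,[U_n(\bZ,\cdot)]_{2,\bullet}.\]
We call $Z$ \emph{elementary} if it is bounded and $Z=\sum_{|j|\le m}P_jZ$ for some $m$.

We also write $I_u(Z)=\int_0^uQ_Z^2$ for $0<u<1$. Since $\E(Z^2-a)_+=\int_0^1(Q_Z^2-a)_+$, we have
\begin{equation}\label{var}
I_u(Z)=\min_{a\ge0}\big\{ua+\E(Z^2-a)_+\big\}.
\end{equation}
It follows that $I_u$ is monotone in $|Z|$, that conditional expectation does not increase it, and that $I_u(Z+Z'+Z'')\le3(I_u(Z)+I_u(Z')+I_u(Z''))$. Moreover, $I_u(Z)/u$ is non-increasing in $u$.

The proofs rest on three propositions.

\begin{prop}\label{p1}
Assume \eqref{B} and \eqref{C}. If $\bullet=\mathrm{in}$, assume also that $c_n\log c_n=o(n)$. Suppose that $\tau_\bullet(\epsilon_0)<\infty$ and that
\[\inf\big\{\tau_\bullet(\epsilon_0-Z)+\psi(\epsilon_0-Z):Z\text{ elementary}\big\}=0 .\]
Then $[f_n^*-f]_{1,\bullet}\to0$.
\end{prop}

\begin{prop}\label{p2}
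There is an absolute constant $C$ such that, for $Z\in\mathcal R$,
\[\E\sup_\lambda U_n(\bZ,\lambda)^2\le\HH_2(Z)^2+C\,\HH_2(Z)\sqrt{\ell\,I_{\ell/n}(Z)} .\]
\end{prop}

\begin{prop}\label{p3}
For $2<q<\infty$ there is a constant $C_q$ such that, for $Z\in\mathcal R$,
\[\E\sup_\lambda U_n(\bZ,\lambda)^2\le C_q\,\HH_q(Z)^2\big(1+(\ell/n)^{1-2/q}\log\ell\big).\]
\end{prop}

Below, $\epsilon_0^R=\epsilon_0\one_{\{|\epsilon_0|\le R\}}$.

\begin{proof}[Proof of \eqref{out}]
By \eqref{psi}, applied to each block, $\tau_{\mathrm{out}}\le\psi$. It is therefore enough to approximate $\epsilon_0$ by elementary variables in the seminorm $\psi$. Let $Z^{(m)}=\sum_{|j|\le m}(1-|j|/m)P_j\epsilon_0$. Its transform is the $m$-th Fej\'er mean of $\Psi_{\epsilon_0}$. By \eqref{C} and Fej\'er's theorem for continuous vector-valued functions, $\psi(\epsilon_0-Z^{(m)})\to0$. Replacing $\epsilon_0$ by $\epsilon_0^R$ in the definition of $Z^{(m)}$ gives an elementary variable whose $\psi$-distance to $Z^{(m)}$ is at most $(2m+1)\|\epsilon_0-\epsilon_0^R\|_2$. This tends to $0$ as $R\to\infty$, so Proposition \ref{p1} applies.
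\end{proof}

For the other two theorems we use the elementary variables $Z^{m,R}=\E(\epsilon_0^R|\F_m)-\E(\epsilon_0^R|\F_{-m-1})$. They satisfy
\begin{equation}\label{approx}
\HH_q(\epsilon_0-Z^{m,R})\le\sum_{|j|>m}\|P_j\epsilon_0\|_q+2(2m+1)\|\epsilon_0-\epsilon_0^R\|_q .
\end{equation}
Under $(\mathrm H_q)$ with $q<\infty$, the right side can be made arbitrarily small by choosing first $m$ and then $R$.

\begin{proof}[Proof of (i)$\Rightarrow$(ii) in Theorem \ref{th2}]
We may assume that $\epsilon_0\ne0$. By (i) and $\ell\le3c$, the number $M=\limsup_n\ell I_{\ell/n}(\epsilon_0)$ is finite. Since $I_u(\epsilon_0)\ge u\E\epsilon_0^2$, we have $c_n=O(\sqrt n)$, hence $c_n\log c_n=o(n)$. The properties listed after \eqref{var} give $I_u(\epsilon_0-Z^{m,R})\le9I_u(\epsilon_0)$ for all $u$, $m$ and $R$. Proposition \ref{p2} then shows that $\tau_{\mathrm{in}}(\epsilon_0)<\infty$ and that
\[\tau_{\mathrm{in}}(\epsilon_0-Z^{m,R})^2\le h^2+3Ch\sqrt M,\qquad h=\HH_2(\epsilon_0-Z^{m,R}).\]
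We conclude by \eqref{approx}, \eqref{psi} and Proposition \ref{p1}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{th3}]
The condition in (a) says that $c_n(c_n/n)^{1-2/q}$ is bounded. By H\"older's inequality, $I_u(\epsilon_0)\le u^{1-2/q}\|\epsilon_0\|_q^2$. So Theorem \ref{th2} applies with $Q=Q_{\epsilon_0}$.

The condition in (b) is equivalent to the boundedness of $(c_n/n)^{1-2/q}\log c_n$. Indeed, both hold along the indices where $c_n\le\sqrt n$, and $\log c_n$ is of order $\log n$ along the others. Since $c_n/n\to0$, this condition implies $c_n\log c_n=o(n)$. Proposition \ref{p3} gives $\tau_{\mathrm{in}}\le C\HH_q$, and $\psi\le\HH_q$. We conclude by \eqref{approx} and Proposition \ref{p1}.
\end{proof}

In two of the following proofs we use a grid $\Lambda$ of $8\ell$ equally spaced points of the circle. If $g$ is a real trigonometric polynomial of degree at most $\ell$, Bernstein's inequality $\sup|g'|\le\ell\sup|g|$ gives
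\begin{equation}\label{grid}
\sup_\lambda|g(\lambda)|\le2\max_{\lambda\in\Lambda}|g(\lambda)| .
\end{equation}

\subsubsection{Proposition \ref{p1}}

We need the result for elementary variables.

\begin{lem}\label{l1}
Assume \eqref{B} and let $Z$ be elementary. Then $[F_n(\bZ)-f_Z]_{1,\mathrm{out}}\to0$. If $c_n\log c_n=o(n)$, then also $[F_n(\bZ)-f_Z]_{1,\mathrm{in}}\to0$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{p1}]
As in \cite{LW,CD}, we use the Fourier representation of $K$, but we first discard the pairs of blocks on which the kernel vanishes. This gives
\[F_n(x,y;\lambda)=\frac1{2\pi n}\int\kappa(u)\sum_{|b-b'|\le1}S_b(x,\lambda+u/c)\overline{S_{b'}(y,\lambda+u/c)}\,du ,\]
and hence
\[|F_n(x,y;\lambda)|\le\frac3{2\pi}\int|\kappa(u)|\,U_n(x,\lambda+u/c)\,U_n(y,\lambda+u/c)\,du .\]
Now $F_n(x)-F_n(y)=F_n(x-y,x;\cdot)+F_n(y,x-y;\cdot)$. For random vectors $x,y$, the Cauchy--Schwarz inequality therefore gives
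\[[F_n(x)-F_n(y)]_{1,\bullet}\le C\,[U_n(x-y,\cdot)]_{2,\bullet}\big(2[U_n(x,\cdot)]_{2,\bullet}+[U_n(x-y,\cdot)]_{2,\bullet}\big).\]
By \eqref{proj} and \eqref{B}, $[U_n(\Pi_n\epsilon,\cdot)]_{2,\bullet}^2\le\ell p_n\psi(\epsilon_0)^2/n\to0$. Take $x=\hat\epsilon$ and $y=\bZ$ with $Z$ elementary, and put $Z'=\epsilon_0-Z$. Then
\[\limsup_n\,[f_n^*-F_n(\bZ)]_{1,\bullet}\le C\,\tau_\bullet(Z')\big(2\tau_\bullet(\epsilon_0)+\tau_\bullet(Z')\big),\]
where $C$ depends only on $K$. The formula $2\pi f_Z=\|\Psi_Z\|_2^2$ also gives
\[2\pi\sup|f-f_Z|\le\psi(Z')\big(2\psi(\epsilon_0)+\psi(Z')\big).\]
Both bounds can be made arbitrarily small, and Lemma \ref{l1} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Let $Z=\sum_{|j|\le m}P_jZ$. Then $Z_t$ is $\F_{t+m}$-measurable and $\E(Z_t|\F_{t-m-1})=0$, so the covariances of lag larger than $2m$ vanish. By the $\LL^1$ ergodic theorem, the part of $F_n(\bZ)$ that comes from the lags $|k|\le2m$ converges to $f_Z$ for $[\cdot]_{1,\mathrm{in}}$. The remaining part is $W(\lambda)=\langle G\bZ,\bZ\rangle$, where
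\[G_{t,s}=\frac1{\pi n}K\Big(\frac{t-s}c\Big)\cos((t-s)\lambda)\,\one_{\{t-s>2m\}} .\]
Each row and column of $G$ has at most $2c$ non-zero entries. Hence $\|G\|_{\mathrm{op}}\le Cc/n$ and $\|G\|_{\mathrm{HS}}^2\le Cc/n$, uniformly in $\lambda$.

Let $\sigma=2(2m+1)\|Z\|_\infty$. If each $y_t$ is bounded and $\F_{t-m-1}$-measurable, then
\begin{equation}\label{hoef}
\E\exp\big(\langle y,\bZ\rangle-\sigma^2|y|^2/2\big)\le1 .
\end{equation}
Indeed, $\bZ$ is the average over $|j|\le m$ of the sequences $((2m+1)P_{t+j}Z_t)_t$, which are martingale differences for $(\F_{t+j})_t$, bounded by $\sigma$. Each of them satisfies \eqref{hoef} by the conditional form of Hoeffding's lemma, and the exponential is convex.

Apply \eqref{hoef} with $y=2\theta G\bZ$, together with the Cauchy--Schwarz inequality. Then linearize the square with an independent standard Gaussian vector $g$, as in \cite{HKZ}, and apply \eqref{hoef} for fixed $g$. We obtain
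\begin{align*}
\big(\E e^{\theta W(\lambda)}\big)^2&\le\E\exp\big(2\theta^2\sigma^2|G\bZ|^2\big)=\E\exp\big(2\theta\sigma\langle G^tg,\bZ\rangle\big)\\
&\le\E\exp\big(2\theta^2\sigma^4|G^tg|^2\big)\le\exp\big(4\theta^2\sigma^4\|G\|_{\mathrm{HS}}^2\big),
\end{align*}
provided that $8\theta^2\sigma^4\|G\|_{\mathrm{op}}^2\le1$. The last step uses $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. Thus $\E e^{\theta W(\lambda)}\le e^{C\theta^2c/n}$ for $|\theta|\le n/(Cc)$.

Let $\Lambda'$ be a finite set of frequencies with $\mu=\log(2\operatorname{card}\Lambda')\le n/c$. Jensen's inequality, with $\theta=C^{-1}\sqrt{\mu n/c}$, gives
\[\E\max_{\Lambda'}|W|\le\frac{\mu+C\theta^2c/n}{\theta}\le C'\sqrt{\frac{\mu c}n}.\]
A singleton gives the first assertion. The choice $\Lambda'=\Lambda$, with \eqref{grid}, gives the second.
\end{proof}

\subsubsection{Proposition \ref{p2}}

\begin{proof}
Assume that $h=\HH_2(Z)$ is finite. For $j\in\Z$, put
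\[M_{j,b}(\lambda)=\E(S_b(\bZ,\lambda)|\F_j),\qquad\Delta_{j,b}=M_{j,b}-M_{j-1,b},\qquad w_j=\sum_{t=1}^n|P_jZ_t| .\]
Then $\sum_b\sup_\lambda|\Delta_{j,b}(\lambda)|\le w_j$; a frequency-free bound of this kind is used in \cite[Lemma 3.4]{LL}. We have $\|w_j\|_2\le\sum_{t=1}^n\|P_{j-t}Z\|_2$. These upper bounds are each at most $h$, and their sum over $j$ is $nh$. Therefore
\begin{equation}\label{w}
\sum_j\E w_j^2\le nh^2 .
\end{equation}
Expanding the squares, we get for $J\ge1$ and every $\lambda$
\begin{equation}\label{ito}
\sum_b|M_{J,b}|^2\le\sum_b|M_{-J,b}|^2+\sum_jw_j^2+2\Big|\sum_{-J<j\le J}G_j\Big|,\qquad G_j=\sum_b\overline{M_{j-1,b}}\,\Delta_{j,b}.
\end{equation}
In each term of $G_j$, the two factors involve the same block. Hence $G_j$ belongs to the space of trigonometric polynomials of degree less than $\ell$. We equip this space with the norm $|\cdot|_*$ of $\LL^2(d\lambda/2\pi)$. On it, $\sup|g|\le\sqrt{2\ell}\,|g|_*$, and $(G_j)$ is a martingale difference sequence.

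Let $V=\max_b(\sum_{t\in B_b}Z_t^2)^{1/2}$ and $V^*=\sup_j\E(V|\F_j)$. By Parseval's identity and the conditional Jensen inequality, $|M_{j-1,b}|_*\le V^*$ for all $j$ and $b$. Consequently
\[|G_j|_*\le V^*w_j .\]
For every $a\ge0$ we have $V^2\le\ell a+\sum_{t\le n}(Z_t^2-a)_+$. So \eqref{var} and Doob's inequality give $\|V^*\|_2^2\le4nI_{\ell/n}(Z)$.

Davis's inequality \cite{D} states in particular that $\E|\sum d_j|\le C\,\E(\sum d_j^2)^{1/2}$ for real martingale differences. It extends to Euclidean spaces with a constant independent of the dimension: apply it to $\langle g,d_j\rangle$, average over a standard Gaussian vector $g$, and use Jensen's inequality on the right side. With \eqref{w}, we obtain
\[\E\sup_\lambda\Big|\sum_{-J<j\le J}G_j(\lambda)\Big|\le C\sqrt\ell\ \E\Big[V^*\Big(\sum_jw_j^2\Big)^{1/2}\Big]\le C\,nh\sqrt{\ell\,I_{\ell/n}(Z)} .\]
Take the supremum and the expectation in \eqref{ito}, and let $J\to\infty$ with $n$ fixed. The finitely many coefficients of $M_{J,b}$ converge in $\LL^2$ to those of $S_b(\bZ,\cdot)$, and those of $M_{-J,b}$ converge to $0$. Dividing by $n$ gives the result.
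\end{proof}

\subsubsection{Proposition \ref{p3}}

\begin{proof}
Write $Z_t=\sum_jP_{t+j}Z_t$ and use Minkowski's inequality. It then suffices to consider martingale differences $d=(d_1,\dots,d_n)$ for a filtration $(\mathcal G_t)$, with $\|d_t\|_q\le1$, and to show that
\[\E\sup_\lambda U_n(d,\lambda)^2\le C_q\big(1+(\ell/n)^{1-2/q}\log\ell\big).\]
Let $\Phi$ be the family of the $16\ell$ sequences $(\cos t\lambda)_t$ and $(\sin t\lambda)_t$, $\lambda\in\Lambda$. Put
\[T_b(\phi)=\sum_{t\in B_b}\phi_td_t,\qquad\Xi=\max_{\phi\in\Phi}\sum_bT_b(\phi)^2,\qquad V_b=\sum_{t\in B_b}\big(d_t^2+\E(d_t^2|\mathcal G_{t-1})\big),\]
and $\bar V=\max_bV_b$. By \eqref{grid}, $n\sup_\lambda U_n(d,\lambda)^2\le4\Xi$.

As in Bercu and Touati \cite{BT}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give, for $\phi\in\Phi$ and $g\in\R^\nu$,
\[\E\exp\sum_b\big(g_bT_b(\phi)-g_b^2V_b/2\big)\le1 .\]
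We now use the method of mixtures (see \cite{PKL}). Integrating with respect to independent $g_b$ of law $\mathcal N(0,1/v)$, where $v>0$, we find
\[\E\prod_b\Big(1+\frac{V_b}v\Big)^{-1/2}\exp\Big(\frac{T_b(\phi)^2}{2(v+V_b)}\Big)\le1 .\]
Let $\Xi'=\Xi-2\sum_bV_b$. Using $(1+x)^{-1/2}\ge e^{-x/2}$ and summing over $\Phi$, we get
\[\E\big(\one_{\{\bar V\le v\}}e^{\Xi'/(4v)}\big)\le16\ell .\]
If an event $\Omega'\subset\{\bar V\le v\}$ has probability $\varpi>0$, Jensen's inequality on $\Omega'$ yields
\begin{equation}\label{slice}
\E(\Xi'\one_{\Omega'})\le4v\,\varpi\log(16\ell/\varpi).
\end{equation}
The right side is increasing in $\varpi\in(0,1]$.

Since $\|V_b\|_{q/2}\le2\ell$, we have $\|\bar V\|_{q/2}\le v_0:=2\ell\nu^{2/q}$. Apply \eqref{slice} to $\{\bar V\le v_0\}$ and to the events $\{2^{k-1}v_0<\bar V\le2^kv_0\}$, $k\ge1$, whose probabilities are at most $2^{-(k-1)q/2}$. As $q>2$, the bounds are summable, and $\E\Xi'\le C_qv_0\log\ell$. Finally, $\E\sum_bV_b\le2n$ and $v_0\le4n(\ell/n)^{1-2/q}$.
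\end{proof}

\subsection{Theorems \ref{th1}, \ref{th2} and \ref{th3}: necessity}

By the local form of Wiener's lemma \cite[Chapter VIII]{K}, the reciprocal of the Fourier transform of an integrable function agrees, near any point where that transform does not vanish, with another such transform. We may thus fix $\delta\in(0,1]$ and $\chi\in\LL^1(\R)$ such that
\begin{equation}\label{wiener}
K(x)\ge\frac12\quad\text{and}\quad K(x)\int\chi(u)e^{iux}du=1\qquad\text{for }|x|\le\delta .
\end{equation}
For the trapezoid, one can simply take $\delta=1$ and $\chi=\kappa$. Put $r_n=\lfloor\delta c_n\rfloor$.

\begin{proof}[Proof of the converse in Theorem \ref{th1}]
For large $n$, let the columns of $X$ be the indicators of $p_n$ disjoint intervals of length $m_n=\min\{\lfloor n/p_n\rfloor,r_n\}$. For i.i.d.\ standard Gaussian errors, $f=1/2\pi$ and $\E(\hat\epsilon\hat\epsilon^t)=I-\Pi_n$. The entry $(\Pi_n)_{s,t}$ is $1/m_n$ if $s$ and $t$ lie in the same interval, and $0$ otherwise. By \eqref{wiener},
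\[f(0)-\E f_n^*(0)\ge\frac{p_nm_n}{4\pi n}\ge\frac1{8\pi}\min\Big\{1,\frac{\delta p_nc_n}n\Big\},\]
which does not tend to $0$.
\end{proof}

From now on \eqref{B} is assumed. Extend $x\in\R^n$ by zero to $\Z$, and define a seminorm $J_n$ by
\[J_n(x)^2=\sup_\lambda\frac1{nr_n}\sum_{s\in\Z}\Big|\sum_{t=s+1}^{s+r_n}x_te^{it\lambda}\Big|^2 .\]
The first lemma below reduces the problem to a lower bound for $J_n(\epsilon)$. The second provides the counterexamples.

\begin{lem}\label{l2}
Assume $(\mathrm H_2)$. If $(\Err_n)$ is bounded in $\LL^1$, respectively in probability, then so is $(J_n(\epsilon)^2)$.
\end{lem}

\begin{lem}\label{l3}
There is an integer $N_0$ with the following property. For $k\ge1$, let $N_k\ge N_0$, $L_k\ge1$ and $n_k$ be integers with $2N_kL_k\le r_{n_k}\le n_k$. Let $A_k\ge0$ be random variables with $\PP(A_k>0)\le1/n_k$. Suppose that
\[h_k:=L_k\sqrt{N_k\,\E A_k^2}\le2^{-k}.\]
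Then there is an error process satisfying $(\mathrm H_2)$, of the form $\epsilon_t=\sum_k\xi_t^{[k]}$, such that for all $k$ and all $x\ge0$,
\begin{align}
\PP(|\xi_0^{[k]}|>x)&\le N_kL_k\,\PP(A_k>x),\label{tail}\\
\PP(J_{n_k}(\epsilon)^2>x)&\ge\frac{n_k}{128}\,\PP\big(A_k^2L_k^2N_k\log N_k>4n_kx\big).\label{low}
\end{align}
If all the $L_k$ are equal to $1$, then $(\epsilon_t)$ is a martingale difference sequence.
\end{lem}

We record two consequences of \eqref{low}. Integration in $x$ gives
\begin{equation}\label{lowE}
\E J_{n_k}(\epsilon)^2\ge h_k^2\log N_k/512 .
\end{equation}
If $A_k$ equals a constant $\alpha_k>0$ with probability $1/n_k$ and is zero otherwise, then $h_k^2=L_k^2N_k\alpha_k^2/n_k$, and
\begin{equation}\label{lowP}
\PP\big(J_{n_k}(\epsilon)^2>h_k^2\log N_k/5\big)\ge1/128 .
\end{equation}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) in Theorem \ref{th2}]
Suppose that (i) fails. Choose $N_k\ge N_0$ with $\log N_k\ge8^k$. Then choose recursively an increasing sequence $(n_k)$ such that $u_k=c_{n_k}/n_k<1$ and
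\[r_{n_k}\ge2N_k,\qquad c_{n_k}\int_0^{u_k}Q^2\ge\frac{32N_k}{\delta^2},\qquad\int_0^{u_{k+1}}Q^2\le\frac12\int_0^{u_k}Q^2 .\]
This is possible because $c_n\to\infty$ and $c_n/n\to0$. Put $L_k=\lfloor r_{n_k}/(2N_k)\rfloor$, so that
\begin{equation}\label{L}
\delta c_{n_k}/4\le N_kL_k\le c_{n_k}.
\end{equation}
Let $\upsilon_k$ be uniform on $(0,c_{n_k})$, and set
\[A_k=\theta_k\,Q(\upsilon_k)\,\one_{\{u_{k+1}<\upsilon_k\le u_k\}},\]
where $\theta_k>0$ is chosen so that $h_k=2^{-k}$. We have $\PP(A_k>0)\le1/n_k$, and
\[h_k^2=\theta_k^2\,\frac{L_k^2N_k}{c_{n_k}}\int_{u_{k+1}}^{u_k}Q^2\ge\theta_k^2\,\frac{\delta^2c_{n_k}}{32N_k}\int_0^{u_k}Q^2\ge\theta_k^2 .\]
Hence $\sum_k\theta_k\le1$. Let $\epsilon$ be the process of Lemma \ref{l3}. By \eqref{tail} and \eqref{L},
\[\PP(|\epsilon_0|>x)\le\sum_k\PP(|\xi_0^{[k]}|>\theta_kx)\le\sum_k\operatorname{Leb}\{u\in(u_{k+1},u_k]:Q(u)>x\}\le\operatorname{Leb}\{Q>x\}.\]
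Thus $Q_{\epsilon_0}\le Q$. On the other hand, $\E J_{n_k}(\epsilon)^2\ge2^k/512$ by \eqref{lowE}. Lemma \ref{l2} shows that $\limsup_n\E\Err_n=\infty$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{th3}]
In both cases, $A_k$ equals $\alpha_k$ with probability $1/n_k$ and is zero otherwise. By \eqref{tail},
\[\|\xi_0^{[k]}\|_q\le\alpha_k(c_{n_k}/n_k)^{1/q}.\]
We shall make the right side at most $2^{-k}$, so that $\epsilon_0\in\LL^q$, while $h_k\le2^{-k}$ and $h_k^2\log N_k\to\infty$. Then \eqref{lowP} and Lemma \ref{l2} show that $(\Err_n)$ is not bounded in probability.

(a) Here $a_n=c_n(c_n/n)^{1-2/q}$ is unbounded. Take $N_k\ge N_0$ with $\log N_k\ge8^k$, and then an increasing sequence $(n_k)$ with $2N_k\le r_{n_k}\le n_k$ and $a_{n_k}\ge16N_k/\delta^2$. Put $L_k=\lfloor r_{n_k}/(2N_k)\rfloor$, and choose $\alpha_k$ so that $h_k=2^{-k}$. Then $h_k^2\log N_k\ge2^k$. The bounds \eqref{L} hold again, and they give
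\[\alpha_k^2\Big(\frac{c_{n_k}}{n_k}\Big)^{2/q}=\frac{4^{-k}n_k}{L_k^2N_k}\Big(\frac{c_{n_k}}{n_k}\Big)^{2/q}\le4^{-k}\frac{16N_k}{\delta^2a_{n_k}}\le4^{-k}.\]

(b) Here $a_n=(c_n/n)^{1-2/q}\log c_n$ is unbounded. Take an increasing sequence $(n_k)$ with $a_{n_k}\ge8^k$, $c_{n_k}\le n_k$ and $r_{n_k}\ge2N_0$. Put
\[L_k=1,\qquad N_k=\lfloor r_{n_k}/2\rfloor,\qquad\alpha_k=2^{-k}(n_k/c_{n_k})^{1/q}.\]
Then $h_k^2\le4^{-k}(c_{n_k}/n_k)^{1-2/q}\le4^{-k}$. Since $N_k$ is of order $c_{n_k}$, we also have $h_k^2\log N_k\ge C^{-1}4^{-k}a_{n_k}\to\infty$. The process is a martingale difference sequence in $\LL^q$, so it satisfies $(\mathrm H_q)$.
\end{proof}

\subsubsection{Lemma \ref{l2}}

\begin{proof}
The function under the supremum in the definition of $J_n(x)^2$ equals
\[\frac1n\sum_{s,t}\Big(1-\frac{|s-t|}{r_n}\Big)_+x_sx_te^{i(s-t)\lambda}.\]
By \eqref{wiener}, it is the Fej\'er mean of order $r_n$ of $\lambda\mapsto2\pi\int\chi(u)F_n(x)(\lambda+u/c)\,du$. Fej\'er means do not increase the supremum norm, so $J_n(x)^2\le C\sup|F_n(x)|$. Also $J_n(x)^2\le c|x|^2/n$, by the Cauchy--Schwarz inequality. Writing $\epsilon=\hat\epsilon+\Pi_n\epsilon$, we get
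\[J_n(\epsilon)^2\le2C(\Err_n+\sup f)+2c\,|\Pi_n\epsilon|^2/n .\]
The last term tends to $0$ in $\LL^1$, by \eqref{proj} and \eqref{B}.
\end{proof}

\subsubsection{Lemma \ref{l3}}

\begin{proof}
Let $(\zeta_t)_{t\in\Z}$ be independent symmetric signs, and
\[\rho_N=\max_{0<v<N/2}\frac1N\Big|\sum_{j=1}^N\zeta_je^{2\pi ijv/N}\Big|^2,\]
where $v$ is an integer. Davis and Mikosch \cite{DM} proved that $\rho_N-\log(N/2)$ converges in distribution to the Gumbel law. Their theorem holds for all centered i.i.d.\ variables with variance one and a moment of order larger than two. We choose $N_0\ge3$ such that $\PP(\rho_N\ge\frac12\log N)\ge\frac12$ for $N\ge N_0$.

\smallskip\noindent\emph{One component.} Fix $k$ and drop it from the notation. Let $(A(s))_{s\in\Z}$ be independent copies of $A$, independent of $(\zeta_t)$. Define
\[\tilde A(s)=A(s)\,\one_{\{A(s-1)=\dots=A(s-NL+1)=0\}},\qquad d_t=\zeta_t\sum_{j=1}^N\tilde A(t-j),\qquad\xi_t=\sum_{l=0}^{L-1}d_{t-lN}.\]
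Two times at which $\tilde A>0$ are at least $NL$ apart. Each such time $s$ starts a burst,
\[\xi_{s+lN+j}=\tilde A(s)\,\zeta_{s+j}\qquad(1\le j\le N,\ 0\le l<L).\]
The bursts are disjoint, and $\xi$ vanishes outside them. This proves \eqref{tail}. The sequence $(d_t)$ is a martingale difference sequence for the filtration generated by $(A(t),\zeta_t)$, and $\E d_0^2\le N\E A^2$. Hence $\HH_2(\xi_0)=L\|d_0\|_2\le h$.

For an integer $0\le s\le n/2$, let $\Omega_s$ be the event that $A(s)>0$ and $A(t)=0$ for all other $t\in(-n,n]$. These events are disjoint. On $\Omega_s$, the vector $\xi=(\xi_1,\dots,\xi_n)$ consists of one complete burst and of zeros. At least $r_n/2$ of the windows in the definition of $J_n$ contain this burst. At a frequency $2\pi v/N$, its $L$ periods add in phase. Therefore, on $\Omega_s$,
\[J_n(\xi)^2\ge\frac{A(s)^2L^2N}{2n}\,\rho_{N,s},\]
where $\rho_{N,s}$ is the copy of $\rho_N$ built from $\zeta_{s+1},\dots,\zeta_{s+N}$. The probability that the other $A(t)$ vanish is at least $(1-1/n)^{2n}\ge1/16$. Summing over $s$ and using independence, we get
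\begin{equation}\label{one}
\PP(J_n(\xi)^2>x)\ge\frac n2\cdot\frac1{16}\cdot\frac12\,\PP\big(A^2L^2N\log N>4nx\big).
\end{equation}

\smallskip\noindent\emph{Superposition.} Construct the components $\xi^{[k]}$ independently on a product space, with $\mathbb T$ the shift. Let $\F_t$ be generated by the amplitudes and signs of all the components up to time $t$. This filtration comes from an i.i.d.\ sequence, so $\F_{-\infty}$ is trivial. By independence, the projections of each component are unchanged. The series $\epsilon_0=\sum_k\xi_0^{[k]}$ thus converges almost surely and in $\LL^2$, and $\HH_2(\epsilon_0)\le\sum_kh_k\le1$. If all the $L_k$ equal $1$, then $\epsilon_0=P_0\epsilon_0$.

Reversing the signs of all the components other than the $k$-th shows that $\epsilon'=2\xi^{[k]}-\epsilon$ has the same law as $\epsilon$. Since $J_{n_k}$ is a seminorm, $J_{n_k}(\xi^{[k]})\le\max\{J_{n_k}(\epsilon),J_{n_k}(\epsilon')\}$. Hence
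\[\PP\big(J_{n_k}(\xi^{[k]})^2>x\big)\le2\,\PP\big(J_{n_k}(\epsilon)^2>x\big),\]
and \eqref{low} follows from \eqref{one}.
\end{proof}

\subsection{Corollaries \ref{cor1} and \ref{cor2}}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $g_n$ be the estimator with the trapezoidal kernel and bandwidth $2c_n$. All our bandwidth conditions remain true when $c_n$ is doubled, so $\E\sup|g_n-f|\to0$. The weights of $g_n$ equal $1$ for $|k|\le2c_n$. Comparing Fourier coefficients, we see that for every $c\le c_n$,
\[f^*_{n,c}(\lambda)=\int\kappa(u)\,g_n(\lambda+u/c)\,du .\]
Let $\omega$ be the modulus of continuity of $f$. Since $\int\kappa=1$,
\[\sup_{b_n\le c\le c_n}\sup_\lambda|f^*_{n,c}-f|\le\sup|g_n-f|\int|\kappa|+\int|\kappa(u)|\,\omega(|u|/b_n)\,du .\]
The last integral tends to $0$ by dominated convergence. For the matrices, we use the Toeplitz identity
\begin{equation}\label{toep}
v^t(\hat\Gamma_{n,c}-\Gamma_n)v=\int_{-\pi}^\pi\Big|\sum_{s=1}^nv_se^{is\lambda}\Big|^2\big(f^*_{n,c}(\lambda)-f(\lambda)\big)\,d\lambda\qquad(v\in\R^n).
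\end{equation}
It gives $\|\hat\Gamma_{n,c}-\Gamma_n\|_{\mathrm{op}}\le2\pi\sup|f^*_{n,c}-f|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
We follow the argument of \cite{C}. For $a\in\R^p$, let $v=X(X^tX)^{-1}D(n)a$. Then $|v|^2\to a^tR(0)^{-1}a$, and $v^t\Gamma_nv\to a^t\Sigma a$ by Theorem \ref{thH}. By \eqref{toep} and Theorem \ref{th1},
\[\E\big|a^t\hat\Sigma_na-v^t\Gamma_nv\big|\le2\pi|v|^2\sup_\lambda\E|f_n^*(\lambda)-f(\lambda)|\longrightarrow0 .\]
Polarization gives $\hat\Sigma_n\to\Sigma$ in $\LL^1$. For a regular design, $2\pi f_n^*(0)R(0)^{-1}\to\Sigma$ directly by Theorem \ref{th1}. For a random bandwidth, use Corollary \ref{cor1} in place of Theorem \ref{th1}. In each case, the convergence in distribution follows from Theorem \ref{thH} and Slutsky's lemma.
\end{proof}

\end{document}
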